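\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uA}{\underline{A}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uU}{\underline{U}}
\newcommand{\Loc}{\mathcal{A}_{\mathrm{adm}}}
\newcommand{\Reg}{\tilde{\mathcal{A}}_{\mathrm{adm}}}
\newcommand{\pid}{\pi_{\mathrm{id}}}
\newcommand{\psim}[1]{\pi_{\mathrm{sim}}^{\prime #1}}

\title{A Short Proof of Semi-offline Identification for\\
Active Feature Acquisition with Time-varying Features}
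\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active feature acquisition (AFA) agent chooses which costly features to measure before a prediction is made. Its performance usually has to be judged from records in which somebody else made those choices. Von Kleist, Zamanian, Shpitser and Ahmidi showed that this is possible for time-varying features under no direct effect (NDE), no unobserved confounding (NUC) and a weak positivity assumption. Their proof adjusts a simulated process for confounding, one time step after another. We give a short proof of the same theorem: let the agent finish, and then pad its acquisitions to a pattern that could occur in the records. Padding leaves the cost unchanged, and factoring the law of a record in two orders shows that the padded run has the claimed identifying distribution. The argument needs no simulation policy, importance weights or counterfactual exchangeability statements, and it treats discrete and continuous features alike. The accompanying Bellman equation becomes the tower property, and the positivity assumption can be weakened further.
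\end{abstract}

\section{Introduction}

A diagnostic system that orders its own tests changes the data on which it operates. Before such an active feature acquisition (AFA) agent is used on patients, one would like to know how often it will be wrong. The available records, however, contain the tests that doctors ordered, which need not be the ones the agent would request. Von Kleist et al.\ \cite{vk} call the resulting problem \emph{active feature acquisition performance evaluation (AFAPE)}. Their main theorem says that the doctors need neither imitate the agent nor measure everything. It is enough that they sometimes measure at least what the agent wants.

\subsection{Blood Panel Example}

Suppose that an agent requests a single blood value and then, depending on the result, a scan. The doctors never ordered this value alone, but they often ordered a panel that contains it. Imagine running the agent on a patient until it has made its diagnosis. Afterwards, we add the rest of the panel to the patient's chart. The diagnosis is already made, so its cost stays the same. The chart, on the other hand, now looks like one that a doctor could have produced. We call this operation \emph{padding}. Our proof computes the law of the padded chart.

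\subsection{Paper Goal}

We aim at a simpler proof of the identification theorem for semi-offline reinforcement learning (RL), which is Theorem~3 of \cite{vk}.\footnote{Numbers of statements and appendices in \cite{vk} refer to its arXiv version.} We keep its full generality: any horizon, any number of features, stochastic and history-dependent policies, the weakest of its positivity assumptions, and every identifying policy. We also prove the Bellman equation (its Theorem~4), since the two results share one proof in \cite{vk}. Only elementary properties of conditional distributions are taken for granted.

\subsection{Paper Outline and Contributions}

Section~\ref{sec:background} describes the existing arguments and what we borrow from them. Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:padding} contains our main contribution, the proof of Theorem~\ref{thm:id}. It also states the Bellman equation (Theorem~\ref{thm:bellman}), an extension to weaker positivity (Corollary~\ref{cor:weak}) and the identities behind the known estimators (Corollary~\ref{cor:est}). None of these three is needed for Theorem~\ref{thm:id}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the result and conclude.

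\section{Background and Related Methods}
\label{sec:background}

Three lines of work bear on the proof.

\subsection{Active Feature Acquisition Performance Evaluation (AFAPE)}

\textit{The original proof:} Appendix~G of \cite{vk} starts from a simulation in which the agent's requests for unrecorded features are blocked. At each time step, it inserts an auxiliary intervention on the doctor's action, applies exchangeability and consistency to the doctor's action and again to the simulated action, and removes the former by a further conditional independence. It then compares the result with a second factorization to find the support conditions.

\textit{The closest argument:} Appendix~N of \cite{vk} proves a lemma on semiparametric estimation by conditioning on the full data, cancelling the importance weights and summing out the identifying policy. That last summation is step $*_1$ of our proof, and the credit for it belongs there. It is not used in \cite{vk} to prove identification. Using it that way would also require the blocked simulation, its factorization (Remark~3 of \cite{vk}), and a check that the weights lose no mass in either change of measure. We remove the simulation and the weights altogether and prove the one support statement that remains.

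\textit{Static features:} The companion paper \cite{vkstatic} and the recent work of Kobayashi et al.\ \cite{kobayashi} give semi-offline identification results for features that do not change over time. Both use a blocked simulation, and both results assume that missingness is driven by always observed features. They do not cover the theorem considered here.

\subsection{No Direct Effect (NDE) Assumption}

The idea that surplus measurements can be ignored when measuring has no direct effect is due to Robins et al.\ \cite{robins08}. It was developed for joint monitoring and treatment regimes in \cite{neugebauer,caniglia,kreif,liu}. In particular, Neugebauer et al.\ \cite{neugebauer} and Kreif et al.\ \cite{kreif} replace a monitoring regime by one that may measure more but hides the surplus from the decision rule. Padding is a form of this idea.

\subsection{Missing Data}

Under NDE and NUC, the records are missing at random. Their likelihood then splits into a factor for the missingness mechanism and a marginal of the full-data law \cite{rubin,gill}. Our Lemma~\ref{lem:marginal} compares this classical factorization with the sequential one that underlies the G-formula \cite{robins86}. We prove it directly.

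\section{AFAPE Problem Definition}
\label{sec:problem}

We use the model of \cite{vk} and most of its notation.

\subsection{Feature Acquisition and Classification Process}

\begin{itemize}
\item \textbf{Full data:} features $U=(U^0,\dots,U^T)$ with $U^t\in\mathbb{R}^d$, and a label $Y$ with finitely many values. Their joint law is arbitrary.
\item \textbf{Acquisitions:} a pattern $a=(a^1,\dots,a^T)$ with $a^t\in\{0,1\}^d$. The mask $G_a$ keeps $U^0$ and the entries $U_i^t$ with $a_i^t=1$, and it replaces the others by ``?''. If $a'\le a$ entrywise, then $G_{a'}G_aU=G_{a'}U$.
\item \textbf{Records:} the triple $(A,X,Y)$, where $A$ is the doctor's pattern and $X=G_AU$. We write $p$ for the retrospective law and its conditionals.
\item \textbf{Agent:} a known policy $\pi_\alpha^t(a^t\mid\ux^{t-1},\ua^{t-1})$ and a known classifier, whose misclassification cost is a bounded function $f_C(a,x,y)$.
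\end{itemize}

An underline denotes the history up to the indicated time, and $G_{\ua^t}U$ is the masked feature history up to time $t$. Primes mark the agent's variables. Whenever $a'\le a$, we write $x'=G_{a'}x$. All functions are measurable, and we fix one version of each conditional distribution. For discrete features, the integrals below are sums, and ``almost every'' means ``every value of positive probability''.

The target $J$ is the expected cost when $\pi_\alpha$ makes the acquisitions. To \emph{identify} $J$ is to express it through the law of $(A,X,Y)$.

\subsection{Assumptions}

\begin{assumption}[No measurement noise, consistency, no interference]
\label{as:fixed}
Measurements are given by the masks above. A patient's variables equal their potential values under that patient's own acquisitions, and they do not depend on acquisitions for other patients.
\end{assumption}

\begin{assumption}[No direct effect (NDE)]
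\label{as:nde}
Acquisitions affect neither the features nor the label. Thus $U^t\indep\uA^t\mid\uU^{t-1}$ and $Y\indep A\mid U$, and these conditional laws of $U^t$ and $Y$ are the same under every policy.
\end{assumption}

\begin{assumption}[No unobserved confounding (NUC)]
\label{as:nuc}
$A^t\indep\uU^{t-1}\mid\uX^{t-1},\uA^{t-1}$. We denote the conditional law of $A^t$ by $\pi_\beta^t(a^t\mid\ux^{t-1},\ua^{t-1})$.
\end{assumption}

In \cite{vk}, the condition on $Y$ is encoded in the causal graph. Positivity is stated in Section~\ref{sec:id}.

\section{Padding View}
\label{sec:padding}

\textit{Assumptions in this section: Assumptions \ref{as:fixed}, \ref{as:nde} (NDE) and \ref{as:nuc} (NUC)}

\subsection{Problem Reformulation}

We abbreviate
\[
\alpha(a,x)=\prod_{t=1}^T\pi_\alpha^t(a^t\mid\ux^{t-1},\ua^{t-1}),
\qquad
\beta(a,x)=\prod_{t=1}^T\pi_\beta^t(a^t\mid\ux^{t-1},\ua^{t-1}),
\]
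and use the same letters for the partial products along a shorter history.

Factor the joint law in the order $U^0,A^1,U^1,\dots,A^T,U^T,Y$. By NUC, the factors for the actions multiply to $\beta$. By NDE, the other factors do not involve the actions and multiply to the law of $(U,Y)$. Summing out the actions after time $t$ gives
\begin{equation}
\label{eq:model}
p(\uA^t=\ua^t\mid U,Y)=\beta(\ua^t,G_{\ua^t}U),\qquad 0\le t\le T.
\end{equation}
Deployment replaces $\beta$ by $\alpha$ and leaves the law of $(U,Y)$ alone, so
\begin{equation}
\label{eq:J}
J=\sum_{a'}\E\bigl[\alpha(a',G_{a'}U)\,f_C(a',G_{a'}U,Y)\bigr].
\end{equation}

\subsection{Identification}
\label{sec:id}

We first recall the positivity assumption of \cite{vk}. Where that paper says that a set does not exist, we say that it is empty.

\begin{definition}[Admissible sets]
\label{def:adm}
Fix a constant $\mathcal{O}>0$. At a state $(\ux^{t-1},\ua^{t-1},\ua'^{t})$ with $\ua'^{t-1}\le\ua^{t-1}$, the \emph{local admissible set} is
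\[
\Loc^t=\{a^t:\ a^t\ge a'^t,\ \ \pi_\beta^t(a^t\mid\ux^{t-1},\ua^{t-1})\ge\mathcal{O}\}.
\]
The \emph{regional admissible set} $\Reg^t$ equals $\Loc^T$ for $t=T$. For $t<T$, it consists of those $a^t\in\Loc^t$ such that, for $p(dx^t\mid\ux^{t-1},\ua^t)$-almost every $x^t$ and all $a'^{t+1}$,
\begin{equation}
\label{eq:next}
\pi_\alpha^{t+1}(a'^{t+1}\mid\ux'^{t},\ua'^{t})>0
\quad\Longrightarrow\quad
\Reg^{t+1}(\ux^{t},\ua^{t},\ua'^{t+1})\ne\emptyset .
\end{equation}
\end{definition}

\begin{assumption}[Global positivity]
\label{as:pos}
Implication \eqref{eq:next} holds at $t=0$ for almost every $x^0$ and all $a'^1$.
\end{assumption}

\begin{definition}[Identifying policy]
An \emph{identifying policy} $\pid^t(a^t\mid\ua'^{t},\ux^{t-1},\ua^{t-1})$ is any probability distribution supported on $\Reg^t$. We set it to zero where this set is empty or undefined, and write
\[
\iota(a',a,x)=\prod_{t=1}^T\pid^t(a^t\mid\ua'^{t},\ux^{t-1},\ua^{t-1}).
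\]
\end{definition}

By construction, $\iota(a',a,x)=0$ unless $a'\le a$ and $\beta(a,x)>0$.

\begin{theorem}[Identification of $J$; Theorem 3 of \cite{vk}]
\label{thm:id}
Under Assumptions \ref{as:fixed}--\ref{as:pos} and for every identifying policy, the observed-data expression
\begin{equation}
\label{eq:q}
q'(a',a,dx,dy)=
\underbrace{\iota(a',a,x)}_{\text{padding}}\;
\underbrace{\alpha(a',x')}_{\text{agent}}\;
\underbrace{p(dy)\prod_{t=0}^Tp(dx^t\mid\ux^{t-1},\ua^t,y)}_{=:\ m_a(dx,dy)},
\qquad a'\le a,
\end{equation}
is a probability distribution, and $J=\E_{q'}[f_C(A',X',Y)]$.
\end{theorem}

The proof rests on the observation that the long product $m_a$ is just a marginal of the full-data law.

\begin{lemma}[The product of transitions is a marginal]
\label{lem:marginal}
For each pattern $a$, the measure $m_a$ agrees with the law of $(G_aU,Y)$ on the set $\{(x,y):\beta(a,x)>0\}$.
\end{lemma}

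\begin{proof}
We factor the law of a record in two orders:
\[
\beta(a,x)\,p(G_aU\in dx,\,Y\in dy)
=p(A=a,\,X\in dx,\,Y\in dy)
=\beta(a,x)\,m_a(dx,dy).
\]
The first equality is Eq.~\eqref{eq:model}. The second is the chain rule in the order $Y,X^0,A^1,X^1,\dots,A^T,X^T$, in which the factor for $A^t$ is $\pi_\beta^t$, again by Eq.~\eqref{eq:model}. Now cancel $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
\textit{Padding never gets stuck.} Fix $U$ and a completed run $a'$ of the agent, so that $\alpha(a',G_{a'}U)>0$. Draw $a^1,a^2,\dots$ in turn from $\pid$, reading the acquired values from $U$. The set $\Reg^1$ is nonempty by global positivity. Each draw lies in $\Reg^t$, so the next set is nonempty by \eqref{eq:next}. The null sets of histories that are exempt from \eqref{eq:next} do no harm: padding only visits histories $(\ua^t,G_{\ua^t}U)$ with $\beta>0$, and by Eq.~\eqref{eq:model}, for almost every $U$, none of these finitely many histories lies in a given $p$-null set. All $T$ draws can therefore be made, that is,
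\begin{equation}
\label{eq:one}
\sum_{a\ge a'}\iota(a',a,G_aU)=1
\qquad\text{almost surely on }\{\alpha(a',G_{a'}U)>0\}.
\end{equation}

\textit{The padded run has law $q'$.} For any bounded function $f$, put $h_{a'}(x,y)=\alpha(a',G_{a'}x)f(a',G_{a'}x,y)$. Then
\begin{align*}
\sum_{a'}\E\bigl[h_{a'}(U,Y)\bigr]
&\overset{*_1}{=}\sum_{a'\le a}\E\bigl[\iota(a',a,G_aU)\,h_{a'}(G_aU,Y)\bigr]\\
&\overset{*_2}{=}\sum_{a'\le a}\int\iota(a',a,x)\,h_{a'}(x,y)\,m_a(dx,dy)
=\int f(a',x',y)\,dq',
\end{align*}
where the sums over $a'\le a$ run over both patterns. The two steps are justified as follows:
\begin{itemize}
\item $*_1)$: Insert Eq.~\eqref{eq:one}, and use $G_{a'}G_aU=G_{a'}U$.
\item $*_2)$: Apply Lemma~\ref{lem:marginal}, which is allowed because $\iota$ vanishes wherever $\beta$ does.
\end{itemize}
For $f=1$, the left-hand side is $1$. For $f=f_C$, it is $J$ by Eq.~\eqref{eq:J}.
\end{proof}

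\begin{remark}[Scope]
Since $f$ was arbitrary, $q'$ gives the entire deployment law of $(A',X',Y)$. This covers acquisition costs and, with $Y=(Y^1,\dots,Y^T)$, the per-step costs of Corollary~2 in \cite{vk}. The proof also remains valid if ``$\ge\mathcal{O}$'' in Definition~\ref{def:adm} is relaxed to ``$>0$''.
\end{remark}

The remaining statements of \cite{vk} that we treat are phrased in terms of its simulation, so we introduce it now. The law $p'$ extends $p$ by drawing actions $A'^t\le A^t$ from a known \emph{blocked policy} $\psim{t}(\cdot\mid\uX'^{t-1},\uA'^{t-1},A^t)$. The simulated cost is $C'=f_C(A',X',Y)$. Let $C'_{(\overline\pi_\alpha^{t+1})}$ be the cost if, after time $t$, the policy $\pi_\alpha$ takes over and reads its features from $U$ without blocking. For $t=0$ this is deployment itself. Hence the target $\E_{p'}[C'_{(\pi_\alpha)}]$ in the original wording of Theorem~\ref{thm:id} is the number in Eq.~\eqref{eq:J}.

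Let $\Xi$ be any subset of the label and the always observed features, and define
\begin{align*}
Q^t&=\E_{p'}\bigl[C'_{(\overline\pi_\alpha^{t+1})}\bigm|\uA'^{t},\uX^{t-1},\uA^{t-1},\Xi\bigr],&
V^t&=\E_{p'}\bigl[C'_{(\overline\pi_\alpha^{t+1})}\bigm|\uA'^{t},\uX^{t},\uA^{t},\Xi\bigr].
\end{align*}

\begin{theorem}[Bellman equation; Theorem 4 of \cite{vk}]
\label{thm:bellman}
Under Assumptions \ref{as:fixed}--\ref{as:nuc}, these conditional expectations have versions that satisfy, at almost every history,
\begin{align}
Q^t(\ua'^{t},\ux^{t-1},\ua^{t-1},\xi)
&=\int V^t(\ua'^{t},\ux^{t},\ua^{t},\xi)\,p(dx^t\mid\ux^{t-1},\ua^{t},\xi),
\label{eq:b1}\\
V^t(\ua'^{t},\ux^{t},\ua^{t},\xi)
&=\sum_{a'^{t+1}}\pi_\alpha^{t+1}(a'^{t+1}\mid\ux'^{t},\ua'^{t})\,Q^{t+1}(\ua'^{t+1},\ux^{t},\ua^{t},\xi).
\label{eq:b2}
\end{align}
Here Eq.~\eqref{eq:b1} holds for $1\le t\le T$ and every $a^t\in\Loc^t$, and Eq.~\eqref{eq:b2} holds for $0\le t<T$. Moreover, $Q^t$ is identified where $\Reg^t\ne\emptyset$, and $V^t$ is identified where $a^t\in\Reg^t$.
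\end{theorem}

Appendix~\ref{app:bellman} derives this from the tower property.

Because we pad after the agent has finished, the padding rule may also look at the agent's later actions. This gives an extension of Theorem~\ref{thm:id}.

\begin{corollary}[Weaker positivity]
\label{cor:weak}
Suppose that Assumptions \ref{as:fixed}--\ref{as:nuc} hold and that $0\le f_C\le B$. Let $\pid^t(\cdot\mid a',\ux^{t-1},\ua^{t-1})$ depend on the whole pattern $a'$, and let it be, at each argument, either zero or a distribution on the local set $\Loc^t$. Define $q'$ by Eq.~\eqref{eq:q}, and let $M$ be its total mass. Then
\[
\int f_C\,dq'\ \le\ J\ \le\ \int f_C\,dq'+B(1-M).
\]
In particular, $J$ is identified whenever $M=1$.
\end{corollary}

\begin{proof}
The sum in Eq.~\eqref{eq:one} is now the probability $s_{a'}\in[0,1]$ that padding succeeds. The calculation above gives $\int f\,dq'=\sum_{a'}\E[s_{a'}h_{a'}(U,Y)]$. Using this for $f=f_C$ and for $f=1$ yields
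\[
0\le J-\int f_C\,dq'\le B\sum_{a'}\E\bigl[(1-s_{a'})\,\alpha(a',G_{a'}U)\bigr]=B(1-M).\qedhere
\]
\end{proof}

The interval is a worst-case bound in the style of Manski \cite{manski}.

\begin{remark}[The condition is strictly weaker]
Let $d=T=2$, with unit vectors $e_1,e_2$. The doctor tosses a fair coin and acquires either $(e_1,e_1)$ or $(e_2,e_2)$. The agent acquires nothing at time $1$ and tosses its own coin between $e_1$ and $e_2$ at time $2$. Whichever first action the doctor takes, the agent may go on to request the other feature. Thus $\Reg^1=\emptyset$, and global positivity fails. With $\mathcal{O}=1/2$, the padding rule $a^1=a^2=a'^2$ nevertheless has $M=1$.
\end{remark}

\subsection{Estimation}

For completeness, we record the population identities behind the inverse probability weighting (IPW), direct method (DM) and double reinforcement learning (DRL) estimators of \cite{vk}. As in that paper, suppose that the blocked policy gives positive probability to $a'^t$ whenever $a'^t\le a^t$ and $\alpha(\ua'^{t},\ux'^{t})>0$. Fix bounded working functions $\hat Q^t$ and a working policy $\hat\pi_\beta$ that is bounded away from zero on the support of $\pid$. Put
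\[
\hat\rho^t=\prod_{s=1}^t\frac{\pi_\alpha^s\,\pid^s}{\psim{s}\,\hat\pi_\beta^s},
\qquad
\hat V^{t-1}=\sum_{a'^t}\pi_\alpha^t\,\hat Q^t,
\qquad
\Psi=\hat\rho^TC'+\sum_{t=1}^T\bigl(\hat\rho^{t-1}\hat V^{t-1}-\hat\rho^t\hat Q^t\bigr).
\]

\begin{corollary}[IPW, DM and DRL identities]
\label{cor:est}
Let Assumptions \ref{as:fixed}--\ref{as:pos} hold. If $\hat\pi_\beta=\pi_\beta$, then $\E_{p'}[\hat\rho^TC']=J$. If $\hat Q=Q$, then $\E[\hat V^0]=J$. In either case, $\E_{p'}[\Psi]=J$.
\end{corollary}

The proof, in Appendix~\ref{app:est}, is the usual one for doubly robust estimators \cite{kallus,vk}, and we claim no novelty for it.

\section{Discussion and Future Work}
\label{sec:discussion}

\noindent\textit{1) Why is no sequential adjustment needed?}
In the blocked simulation, the doctor's actions influence the agent's actions. The doctor may have seen features that the agent has not, so blocking creates confounding at every step, which the original proof must then remove. In a padded run, the influence goes the other way. The agent acts first, and nothing that is drawn later can change its cost.

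\textit{Conclusion:} The simulation is useful for computing estimators, but identification does not depend on it.

\medskip
\noindent\textit{2) What is the role of the recursive positivity assumption?}
It enters the proof of Theorem~\ref{thm:id} once, to give Eq.~\eqref{eq:one}. Corollary~\ref{cor:weak} replaces it by the condition $M=1$, where $M$ is a single functional of the observed law. We do not claim that this condition is necessary or that the bounds for $M<1$ are sharp. Nor do we revisit the semiparametric analysis of \cite{vk}. Estimating $M$ and choosing a padding rule with small variance are natural next questions.

\textit{Conclusion:} Positivity serves only to ensure that padding can be completed.

\section{Conclusion}
\label{sec:conclusion}

The identifying distribution of semi-offline RL is the law of a deployment run to which unused measurements have been added. Two facts prove this: the product of the observed transition laws is a full-data marginal, and the padding probabilities sum to one. Together they give the identification theorem of von Kleist et al.\ at full strength, for discrete and continuous features.

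\appendix

\section{Proof of Theorem \ref{thm:bellman}}
\label{app:bellman}

\begin{proof}
Given $(U,Y,A)$ and $\uA'^{t}=\ua'^{t}$, the mean of $C'_{(\overline\pi_\alpha^{t+1})}$ is the function $c^t(\ua'^{t})$ of $(U,Y)$ defined by
\begin{equation}
\label{eq:c}
c^T(a')=f_C(a',G_{a'}U,Y),\qquad
c^t(\ua'^{t})=\sum_{a'^{t+1}}\pi_\alpha^{t+1}(a'^{t+1}\mid G_{\ua'^{t}}U,\ua'^{t})\,c^{t+1}(\ua'^{t+1}).
\end{equation}
For fixed patterns $\ua'^{t}\le\ua^t$, write $\E_t$ and $P_t$ for expectation and probability under the full-data law, given $G_{\ua^t}U=\ux^t$ and $\Xi=\xi$. By Eq.~\eqref{eq:model}, the likelihood
\[
p'(\uA'^{t}=\ua'^{t},\ \uA^t=\ua^t\mid U,Y)=\prod_{s=1}^t\psim{s}\,\pi_\beta^s
\]
depends on $(U,Y)$ only through $G_{\ua^{t-1}}U$. So do its sums over $a^t$ and over $\ua'^{t}$. Once $G_{\ua^{t-1}}U$ is given, each of these likelihoods cancels from Bayes' rule, and conditioning on the actions has no further effect on the law of $(U,Y)$. Hence
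\begin{equation}
\label{eq:cond}
Q^t=\E_{t-1}[c^t],\qquad V^t=\E_t[c^t],\qquad
p(dx^t\mid\ux^{t-1},\ua^t,\xi)=P_{t-1}(G_{a^t}U^t\in dx^t).
\end{equation}
We use the first two formulas as our versions of $Q^t$ and $V^t$, also for actions that the simulation never takes.

Equation~\eqref{eq:b1} is now the tower property $\E_{t-1}=\E_{t-1}\E_t$. Equation~\eqref{eq:b2} follows by applying $\E_t$ to Eq.~\eqref{eq:c}, since $G_{\ua'^{t}}U$ is a function of $G_{\ua^t}U$.

For identification, start from $V^T=\E[f_C(a',G_{a'}X,Y)\mid X=x,A=a,\Xi=\xi]$, which involves only the record, and work backwards. If $\Reg^t\ne\emptyset$, then Eq.~\eqref{eq:b1} with any $a^t\in\Reg^t$ gives $Q^t$ from identified values of $V^t$. If $a^{t-1}\in\Reg^{t-1}$, then by \eqref{eq:next} Eq.~\eqref{eq:b2} almost surely gives $V^{t-1}$ from values of $Q^t$ at which $\Reg^t\neq\emptyset$.
\end{proof}

\section{Proof of Corollary \ref{cor:est}}
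\label{app:est}

\begin{proof}
\textit{Scenario 1: $\hat\pi_\beta=\pi_\beta$.} Weighting by $\hat\rho^t$ turns the law of $(U,Y,\uA'^{t},\uA^t)$ under $p'$ into $p(du,dy)\prod_{s\le t}\pi_\alpha^s\pid^s$. This is the law of the first $t$ steps of the padded run, so $\E_{p'}[\hat\rho^TC']=J$. Since padding never gets stuck and $\hat Q^t$ does not involve $a^t$, we may sum out $a^t$ and then $a'^t$. This gives $\E_{p'}[\hat\rho^t\hat Q^t]=\E_{p'}[\hat\rho^{t-1}\hat V^{t-1}]$, and hence $\E_{p'}[\Psi]=J$.

\textit{Scenario 2: $\hat Q=Q$.} By Eq.~\eqref{eq:b2}, $\hat V^t=V^t$ for $t<T$. By Eq.~\eqref{eq:cond}, $\E[V^0]=\E[c^0]=J$. Regrouping gives
\[
\Psi=V^0+\sum_{t=1}^{T-1}\hat\rho^t(V^t-Q^t)+\hat\rho^T(C'-Q^T).
\]
The weight $\hat\rho^t$ is a function of $(\uA'^{t},\uA^t,\uX^{t-1})$. Given these variables and $\Xi$, the cancellation in Appendix~\ref{app:bellman} shows that $V^t$, or $C'$ if $t=T$, has mean $\E_{t-1}[c^t]=Q^t$. Every term after the first therefore has mean zero.
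\end{proof}

\end{document}
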